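# A Short Proof of Pearson's Theorem on the Change-Making Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A coin system containing the coin 1 is canonical if greedy change-making uses the fewest possible coins for every amount. Pearson [P] determined the form of the smallest amount on which a non-canonical system fails. He deduced that a system with $n$ denominations can be tested in $O(n^3)$ arithmetic operations, answering a question of Kozen and Zaks [KZ].

We give a shorter proof of his theorem, in its full form and with no preliminary lemmas. In an optimal payment of the smallest counterexample, with ties broken lexicographically, we look for the least denomination that is matched or exceeded by the total of the coins below it. One exchange and one run of the greedy algorithm then identify the whole payment.

## 1 Introduction

The change-making problem asks how to pay a given amount with as few coins as possible, when each denomination may be used any number of times. It is NP-hard in general [L]. The familiar way to attempt it is the greedy algorithm, which at every step hands over the largest coin that still fits. This can be wasteful. With denominations 25, 10 and 1, it pays 30 as 25+1+1+1+1+1, although 10+10+10 would do. Our subject is how to recognize the systems in which this never happens. We use the notation of [P].

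**Definition 1** A *coin system* is a vector $C=(c_1,\dots,c_n)$ of integer *denominations* $c_1>\dots>c_n=1$. A *representation* of an integer $x\ge 0$ is a vector $V=(v_1,\dots,v_n)$ of non-negative integers with $V\cdot C=x$. Its *size* is $|V|=v_1+\dots+v_n$.

We also regard $V$ as a list of coins, written largest first, in which $c_k$ occurs $v_k$ times.

**Definition 2** Of two different representations, the *lexicographically greater* is the one with more coins of the largest denomination on which they differ. The *greedy representation* $G(x)$ is the greatest representation of $x$ in this order.

Any remainder can be paid in 1's, so $G(x)$ is exactly the list that the greedy algorithm produces. The same order breaks ties between optimal payments.

**Definition 3** Among the representations of $x$ of least size, let $M(x)$ be the lexicographically greatest. The amount $x$ is a *counterexample* if $G(x)\ne M(x)$, and $C$ is *canonical* if it has no counterexample.

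If $G(x)$ has least size, it wins the tie-break. Hence $x$ is a counterexample exactly when some representation of $x$ has fewer coins than $G(x)$.

Chang and Gill [CG] bounded the smallest counterexample by a polynomial in $c_1$. Kozen and Zaks [KZ] showed that it is less than $c_1+c_2$, and asked for a test running in time polynomial in the length of the input. Pearson [P] gave one by confining the smallest counterexample to $O(n^2)$ explicit candidates. As noted in [AA], a test with $O(n^3)$ candidates can also be read from earlier work of Tien and Hu [TH]. Pearson's proof is the only one of his theorem that we know; the later papers [C, SM, VZ] quote the result without reproving it.

That proof begins with four facts:

- $G$ is order-preserving;
- every part of a greedy representation is greedy;
- the analogous statement holds for $M$;
- $G(w)$ and $M(w)$ share no denomination when $w$ is the smallest counterexample.

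From these it derives a pair of bounds on $w$. It converts each bound into a lexicographic inequality, and then compares three vectors entry by entry.

In this paper we choose a denomination and some coins so that the two bounds hold by construction. Neither the four facts nor the comparison of vectors is then needed. Two ingredients are borrowed. Our exchange step is the usual replacement argument, which also underlies Lemma 1 of [P]. The observation that, in a non-greedy representation, the coins below some denomination add up to at least that denomination is standard for numeration systems [F]. The greedy representations of the numbers $c_k-1$ are a familiar tool in that subject too [H].

## 2 A Short proof

The theorem says that the optimal payment $M(w)$ of the smallest counterexample is found by cutting short a greedy representation and adding one coin.

**Theorem 1 (Pearson)** *Let $w$ be the smallest counterexample of a non-canonical coin system, and let $c_i$ and $c_j$ be the largest and smallest coins in $M(w)$. Then $i>1$, and if $G(c_{i-1}-1)=(v_1,\dots,v_n)$, then*
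$$M(w)=(v_1,\dots,v_{j-1},\,v_j+1,\,0,\dots,0).$$

*Proof.* Call a denomination $d$ *covered* if the coins of $M(w)$ smaller than $d$ add up to at least $d$. Such a denomination exists: if $d$ is the coin of $G(w)$ at the first place where the lists $G(w)$ and $M(w)$ differ, then the coins of $M(w)$ from that place on are smaller than $d$ and total at least $d$. Let $c$ be the *smallest* covered denomination. Collect the coins of $M(w)$ smaller than $c$, largest first, stopping as soon as their total reaches $c$. This gives coins $a_1\ge\dots\ge a_t$, with $t\ge2$ and
$$a_1+\dots+a_{t-1}\;\le\;c-1\;<\;a_1+\dots+a_t. \tag{1}$$

These coins are all of $M(w)$. Otherwise their sum $x$ is less than $w$, so $x$ is not a counterexample and $|G(x)|\le t$. Exchange them for $G(x)$. This does not increase the size. It removes only coins smaller than $c$ and, since $x\ge c$, brings in a coin worth at least $c$. The new representation of $w$ is therefore lexicographically greater, contrary to the definition of $M(w)$. Thus $a_1=c_i$ and $a_t=c_j$.

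Now run the greedy algorithm on $c-1$. Suppose it has so far taken $a_1,\dots,a_{s-1}$, where $1\le s\le t$. By (1), the remaining amount $r$ is less than $a_s+\dots+a_t$. A denomination $d$ with $a_s<d\le r$ would thus be covered and smaller than $c$, so there is none. If $s<t$, then $a_s\le r$ by (1), and the algorithm takes $a_s$ next. If $s=t$, then $r<a_t$. Hence $G(c-1)$ consists of $a_1,\dots,a_{t-1}$, followed only by coins smaller than $a_t$.

In particular $a_1=c_i$ is the largest denomination below $c$, so $i>1$ and $c=c_{i-1}$. Deleting from $G(c-1)$ the coins smaller than $a_t=c_j$ and adding one $c_j$ gives $a_1,\dots,a_t$, which is $M(w)$. $\square$

Pearson's algorithm follows as in [P]. For each pair $2\le i\le j\le n$, let $P_{ij}$ be the vector on the right-hand side in Theorem 1, put $w_{ij}=P_{ij}\cdot C$, and check whether
$$|P_{ij}|<|G(w_{ij})|. \tag{2}$$
Whenever (2) holds, $w_{ij}$ is a counterexample. Conversely, if $C$ is not canonical, Theorem 1 supplies a pair with $P_{ij}=M(w)$, and this pair satisfies (2). So $C$ is canonical exactly when (2) fails for every pair. Otherwise the least $w_{ij}$ satisfying (2) is the smallest counterexample. For $C=(25,10,1)$, for instance, $G(24)=(0,2,4)$ gives $P_{22}=(0,3,0)$, the payment of 30 with which we began.

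There are $n(n-1)/2$ pairs, and a greedy representation is computed by $n$ divisions with remainder. The whole test therefore takes $O(n^3)$ arithmetic operations. Since $w_{ij}\le c_{i-1}-1+c_j<2c_1$, all the numbers involved have $O(\log c_1)$ bits, and the running time is polynomial in the length of the input.
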